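# A MULTIPLIER-FREE CONVERGENCE PROOF FOR THE INTERIOR LINEARIZATION METHOD

Claude

*Autonomous unpublished manuscript*

A short proof is given of Antipin's convergence theorem for the continuous interior linearization method, applied to a solvable differentiable convex programming problem with Slater's condition. It rests on one elementary inequality for the projection onto an intersection of balls. No bound on Lagrange multipliers is assumed. For admissible initial points, the Lipschitz conditions and the restriction on the step parameter are also removed. With these two conditions retained, the same inequality proves convergence of the iterative method.

## 1. STATEMENT OF THE PROBLEM

We are concerned with the convex programming problem

$$x^*\in X^*=\operatorname{Argmin}\{f(x): g_1(x)\le0,\dots,g_m(x)\le 0,\ x\in Q\}. \tag{1.1}$$

Put $G=\max_i g_i$, and let $\Omega=\{x\in Q:G(x)\le0\}$ be the admissible set. A point $x\in Q$ is *strictly admissible* if $G(x)<0$. The following assumptions are in force throughout.

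**(A)** The functions $f,g_1,\dots,g_m$ are convex and differentiable (hence continuously differentiable) on $\mathbb R^n$, the set $Q$ is closed and convex, $X^*$ is non-empty, and a strictly admissible point exists (Slater's condition).

The open segment joining a solution to a strictly admissible point consists of strictly admissible points. The optimal value is therefore

$$f^*=\inf\{f(z):z\in Q,\ G(z)<0\}. \tag{1.2}$$

This is the only use of Slater's condition in the convergence proofs.

The interior linearization method of Antipin [1] projects the gradient step $x-\alpha\nabla f(x)$ onto an intersection of $Q$ with balls that move with $x$. The main result of [1], its Theorem 1, says that a trajectory starting at a strictly admissible point remains strictly admissible and converges to a solution. It assumes that the multipliers of the projection problems are bounded along the trajectory, that $\nabla f,\nabla g_1,\dots,\nabla g_m$ have Lipschitz constants $L_0,L_1,\dots,L_m>0$, and that

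$$0<\alpha<\min\{2/L_0,\,1/L_1,\dots,1/L_m\}. \tag{1.3}$$

We prove the theorem without these three assumptions. The idea is to compare the projection directly with nearby points of a segment, so that the Kuhn–Tucker conditions are not needed. Earlier proofs and the origin of our tools are discussed in Section 4. The rate estimates of [1] for strongly convex $f$ are not considered here.

## 2. THE CONTINUOUS METHOD

For $\alpha>0$ and a given point $x$, put $b=x-\alpha\nabla f(x)$ and

$$q_i(w)=|w-x|^2+2\alpha[g_i(x)+\langle\nabla g_i(x),w-x\rangle],\qquad i=1,\dots,m,$$

$$S(x)=\{w\in Q: q_1(w)\le0,\dots,q_m(w)\le0\}.$$

When $S(x)$ is non-empty, let $T(x)$ be its point nearest to $b$. Note that $x\in S(x)$ if and only if $x\in\Omega$. The direct process of [1] is

$$\dot x+x=T(x),\qquad x(0)=x^0. \tag{2.1}$$

A *trajectory* is a locally absolutely continuous function on $[0,\infty)$ which satisfies the equation almost everywhere. Relations involving time derivatives are understood in the same sense. Uniqueness of trajectories is not required.

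For $Q=\mathbb R^n$ the method also has a dual form. With $r(y)=\nabla f(x)+\sum y_i\nabla g_i(x)$ and $\sigma(y)=1+\sum y_i$, it reads

$$\dot x=-\alpha\frac{r(p)}{\sigma(p)},\qquad p\in\operatorname*{Argmax}_{y\ge0}\Big\{\sum y_ig_i(x)-\frac{\alpha|r(y)|^2}{2\sigma(y)}\Big\}. \tag{2.2}$$

Every trajectory of (2.2) is a trajectory of (2.1). To check this, put $v=x-\alpha r(p)/\sigma(p)$. The $i$th partial derivative at $p$ of the function in braces is $q_i(v)/(2\alpha)$, so $q_i(v)\le0$ and $p_iq_i(v)=0$. The convex function $|w-b|^2+\sum p_iq_i(w)$ has zero gradient at $w=v$. Hence $|v-b|^2\le|w-b|^2$ for all $w\in S(x)$, that is, $v=T(x)$. It is therefore enough to study (2.1).

**Lemma.** *Let $\alpha>0$, $S(x)\neq\emptyset$ and $u=T(x)$. Then, for every $z\in Q$,*

$$|u-z|^2-|x-z|^2\le\max\big\{2\alpha G(z),\ 2\alpha\langle\nabla f(x),z-u\rangle-|u-x|^2\big\}. \tag{2.3}$$

**Proof.** Adjoin to $q_1,\dots,q_m$ the function

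$$q_0(w)=|w-b|^2-|u-b|^2=|w-x|^2+2\alpha\langle\nabla f(x),w-u\rangle-|u-x|^2 .$$

Each of $q_0,\dots,q_m$ is non-positive at $u$ and differs from $|w|^2$ by an affine function. So at the point $w=u+s(z-u)\in Q$, where $0<s<1$,

$$q_i(w)=(1-s)q_i(u)+sq_i(z)-s(1-s)|u-z|^2\le s\big[q_i(z)-(1-s)|u-z|^2\big].$$

If $q_i(z)<|u-z|^2$ for all $i=0,\dots,m$, then all the $q_i(w)$ are negative for small $s$. This makes $w$ a point of $S(x)$ nearer to $b$ than $u$, which is impossible. Hence $|u-z|^2\le\max_{0\le i\le m}q_i(z)$. For $i\ge1$, convexity gives $q_i(z)\le|x-z|^2+2\alpha G(z)$, and (2.3) follows. ∎

Now let $x$ be admissible. Then $x\in S(x)$, and the projection inequality $\langle b-u,x-u\rangle\le0$ becomes

$$\alpha\langle\nabla f(x),u-x\rangle\le-|u-x|^2. \tag{2.4}$$

Add the non-positive number $2\alpha\langle\nabla f(x),u-x\rangle$ to both sides of (2.3), and use $\langle\nabla f(x),z-x\rangle\le f(z)-f(x)$. For all $x\in\Omega$ and $z\in Q$ we obtain

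$$|u-z|^2-|x-z|^2+2\alpha\langle\nabla f(x),u-x\rangle\le2\alpha\max\{G(z),\,f(z)-f(x)\}. \tag{2.5}$$

**Theorem 1.** *Let* (A) *hold, let $\alpha>0$ be arbitrary, and let $x(t)$ be a trajectory of* (2.1), *or of* (2.2) *when $Q=\mathbb R^n$, with $x^0\in\Omega$. Then:*

(a) *$x(t)\in Q$ and $g_i(x(t))\le e^{-t}g_i(x^0)$ for all $i$ and $t\ge0$. In particular, the trajectory is admissible, and it is strictly admissible if $x^0$ is.*

(b) *$|x(t)-z|^2\le|x^0-z|^2+2\alpha[f(x^0)-f^*]$ for all $z\in X^*$ and $t\ge 0$. In particular, each solution is Lyapunov stable relative to $\Omega$.*

(c) *$x(t)$ converges to a point of $X^*$ as $t\to\infty$.*

*The equilibrium points of* (2.1) *are exactly the points of $X^*$.*

This contains Theorem 1 of [1], where a strictly admissible initial point is part of the definition of the process. See Appendix 1 for the proof.

Appendix 1 also contains two supplements, neither of which is used in that proof. One shows that a trajectory exists from every strictly admissible point. The other is the following statement, which allows inadmissible initial points. For such points $S(x^0)$ may be empty, so the existence of the trajectory is a hypothesis.

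**Theorem 2.** *Let* (A) *and* (1.3) *hold, with the gradients Lipschitz on $\mathbb R^n$. Then every trajectory of* (2.1) *or* (2.2), *whatever its initial point, converges to a point of $X^*$, and its distance from each point of $X^*$ is non-increasing.*

## 3. THE ITERATIVE METHOD

A unit time step in (2.1) gives the process

$$x^{k+1}=T(x^k),\qquad k=0,1,\dots \tag{3.1}$$

By the identity $v=T(x)$ of Section 2, a unit step in (2.2) produces the same point. The Lipschitz conditions now serve only to make a full step preserve admissibility and decrease $f$.

**Theorem 3.** *Let* (A) *and* (1.3) *hold, with the gradients Lipschitz on $Q$. Let $x^0\in Q$ and $S(x^0)\ne\emptyset$, as is the case for every $x^0\in\Omega$. Then the sequence* (3.1) *is well defined, is admissible for $k\ge1$, and converges to a point of $X^*$. If $x^0$ is strictly admissible, so is every $x^k$.*

This contains Theorem 3 of [1], again without a bound on the multipliers. See Appendix 2 for the proof.

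## 4. OTHER APPROACHES

The proof in [1] adds the Kuhn–Tucker inequalities of the projection problem to those of (1.1). It estimates the resulting terms by complementary slackness and two Lipschitz inequalities, and then passes to the limit in both the direct and the dual variables. The last step is where bounded multipliers are needed.

Iterations of type (3.1) are now known as the moving balls method, after Auslender, Shefi and Teboulle [2]. Bolte, Chen and Pauwels [3] prove convergence and an $O(1/k)$ estimate for a more general convex scheme, with steps corresponding here to $\alpha\le1/L_0$. They do not assume bounded multipliers. Instead they establish a qualification condition for the subproblems and derive a bound for the multipliers in a separate argument [3, Proposition 2 and Lemma 4]. The analysis of the level-constrained variant [4] also goes through a multiplier bound. Flows of type (2.1) with $Q=\mathbb R^n$ are studied for non-convex problems in [5, 6], where the aim is admissibility and stationarity.

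In the present proof the Lemma takes the place of all the work with multipliers: their existence, their boundedness and the passage to the limit. They appear only where the dual form (2.2) is identified with the direct one.

The tools themselves are classical. The maximum of the objective increment and the constraints is the improvement function of the method of centres [7], also used in bundle methods [8]. The Lemma is the usual three-point inequality for a strongly convex maximum (compare [9, Section 2.3]), applied to the improvement function of the *projection problem*. Lyapunov functions combining the squared distance with the objective are standard for continuous gradient projection onto a fixed set [10, 11]. The differential inequality behind (a) is the barrier argument of [12], and the passage from one limit point to convergence is that of Fejér and Opial. Estimates (A1.3) and (A1.4) below appear in [1] and are proved again here. Our contribution is inequality (2.5) and its use together with (1.2).

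## Appendix 1

**Proof of Theorem 1.** Write $u=x+\dot x=T(x)$. The inequality $q_i(u)\le0$ gives $\frac{d}{dt}g_i(x)\le-g_i(x)$, so $e^tg_i(x(t))$ is non-increasing. Also,

$$x(t)=e^{-t}x^0+\int_0^te^{s-t}u(s)\,ds \tag{A1.1}$$

is a weighted mean of points of the closed convex set $Q$. This proves (a).

Thus (2.4) and (2.5) hold along the trajectory. By (2.4), $f(x(t))$ is non-increasing, with a limit $f_\infty\ge f^*$. For $z\in Q$ put

$$V_z(t)=|x(t)-z|^2+2\alpha[f(x(t))-f^*]\ge0 .$$

Since $\frac{d}{dt}|x-z|^2=|u-z|^2-|x-z|^2-|u-x|^2$, inequality (2.5) gives

$$\dot V_z\le2\alpha\max\{G(z),\,f(z)-f_\infty\}. \tag{A1.2}$$

If $f_\infty>f^*$, then (1.2) supplies a point $z$ for which the right-hand side is a negative constant. This contradicts $V_z\ge0$, so $f_\infty=f^*$.

For $z\in X^*$, inequality (A1.2) shows that $V_z$ is non-increasing, which proves (b). The trajectory is therefore bounded and has a limit point $x^*\in\Omega$. Since $f(x^*)=f_\infty=f^*$, this point is a solution. The function $V_{x^*}$ is non-increasing and tends to zero along a sequence of times. Hence it tends to zero, which proves (c).

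It remains to identify the equilibria. If $T(x)=x$, then $x\in\Omega$, and (c) applied to the constant trajectory gives $x\in X^*$. If $x\in\Omega$ and $d=T(x)-x\ne0$, then $\langle\nabla f(x),d\rangle<0$ by (2.4), and $q_i(x+d)\le0$ gives $\langle\nabla g_i(x),d\rangle<0$ whenever $g_i(x)=0$. A short step along $d$ then stays in $\Omega$ and lowers $f$, so $x\notin X^*$. ∎

**Existence of trajectories.** Assume only (A) and $\alpha>0$. We first show that $T$ is continuous on the set of strictly admissible points. Let $x_k\to x$ in this set. By (2.4) the points $T(x_k)$ are bounded, and each of their limit points $u'$ lies in $S(x)$. For $0<s<1$, the point $w=x+s(T(x)-x)$ satisfies $q_i(w)<0$ for $i=1,\dots,m$, so it belongs to $S(x_k)$ for large $k$. Hence $|u'-b|\le|w-b|$, and letting $s\to1$ gives $u'=T(x)$.

Let $x^0$ be strictly admissible, and let $\pi_Q$ be the projection onto $Q$. By Peano's theorem, the equation $\dot x+x=T(\pi_Qx)$ has a maximal solution on some interval $[0,\tau)$ in the open set $U=\{x:G(\pi_Qx)<0\}$. By (A1.1) it stays in $Q$, so it solves (2.1). Estimates (a) and (b) hold on $[0,\tau)$, since (2.5) directly gives $\dot V_z\le0$ for $z\in X^*$. If $\tau$ were finite, they would confine the solution to a compact subset of $U$, contrary to maximality. Thus $\tau=\infty$.

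When $Q=\mathbb R^n$, the same curve solves (2.2). Indeed, the function in braces is at most $G(x)\sum y_i$ with $G(x)<0$, so its maximum is attained.

**Proof of Theorem 2.** If $\nabla\varphi$ has Lipschitz constant $L$ on the segment $[x,u]$, integration gives the descent inequality

$$\varphi(u)\le\varphi(x)+\langle\nabla\varphi(x),u-x\rangle+\tfrac L2|u-x|^2 .$$

For $u=T(x)$ and $\varphi=g_i$, together with $q_i(u)\le0$, it yields

$$g_i(u)\le\tfrac12(L_i-1/\alpha)|u-x|^2\le0, \tag{A1.3}$$

so $u\in\Omega$.

Let $z\in X^*$, so that $\langle\nabla f(z),u-z\rangle\ge0$, and put $h=\nabla f(x)-\nabla f(z)$. A convex function with $L_0$-Lipschitz gradient on $\mathbb R^n$ satisfies $|h|^2\le L_0\langle h,x-z\rangle$ [9, Theorem 2.1.5]. Therefore

$$\langle\nabla f(x),z-u\rangle\le\langle h,z-u\rangle\le-|h|^2/L_0+|h|\,|u-x|\le L_0|u-x|^2/4 .$$

As $\alpha L_0<2$, the right-hand side of (2.3) is non-positive. Along the trajectory this gives

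$$\frac{d}{dt}|x-z|^2\le-|u-x|^2. \tag{A1.4}$$

Hence $|x-z|$ is non-increasing and $|u-x|^2$ is integrable. Along some sequence of times tending to infinity, $x$ and $u$ thus have a common limit $x^*\in\Omega$. Passing to the limit in (2.3) and using convexity, we get $\max\{G(z),f(z)-f(x^*)\}\ge0$ for all $z\in Q$. By (1.2), $x^*\in X^*$. Now (A1.4) with $z=x^*$ gives $x(t)\to x^*$. ∎

## Appendix 2

**Proof of Theorem 3.** Write $x=x^k$ and $u=x^{k+1}$. The segment $[x,u]$ lies in $Q$, so (A1.3) applies. It shows that $u\in\Omega$, and so the next step is defined. It also shows that $u$ is strictly admissible unless $u=x$. Strict admissibility is therefore preserved.

Let $k\ge1$ and $\theta=1-\alpha L_0/2>0$. The descent inequality for $f$ and (2.4) give

$$f(u)-f(x)\le\theta\langle\nabla f(x),u-x\rangle\le0 .$$

Thus $f(x^k)$ decreases to a limit $f_\infty\ge f^*$. By (2.5), for $z\in Q$ the non-negative quantities $W_z^k=|x^k-z|^2+(2\alpha/\theta)[f(x^k)-f^*]$ satisfy

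$$W_z^{k+1}-W_z^k\le2\alpha\max\{G(z),\,f(z)-f_\infty\}. \tag{A2.1}$$

The right-hand side does not depend on $k$, so it cannot be negative, and (1.2) gives $f_\infty=f^*$. For $z\in X^*$ the sequence $W_z^k$ is non-increasing. Hence $x^k$ is bounded and has a limit point $x^*$, which lies in $X^*$. Then $W_{x^*}^k$ is non-increasing and has a subsequence tending to zero, so $x^k\to x^*$. ∎
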